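\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\arsinh}{arsinh}

\title{On the Statistical Value of Monotonicity in\\ Optimization over Tail Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much monotonicity of order $D$ can shorten an upper confidence bound for a tail probability $p$, when the bound must be valid for every distribution obeying the constraint. The gain over the binomial bound is measured as a multiple of the sample size $n$. Our results are asymptotic: the true tail is completely monotone, $p$ is a vanishing fraction of the tail mass, and $np\to\infty$. First, no procedure gains more than $\frac14\log n$, or more than $\frac12\sqrt{\pi D}$ as $D\to\infty$. Exponential tails attain both constants for suitable $p$ and $D$. Second, for gamma-type tails, including the test distribution of Mottet and Lam, we find the exact gain at $p=n^{-\tau}$ when $D/(\log n)^4\to\infty$. It is $\pi/(2\arccos(\pi\tau/2))$ for $0<\tau<2/\pi$, and an explicit multiple of $\log n$ for $2/\pi<\tau<1$. The optimal bounds are values of worst-case programs with a single moment constraint, tuned to the tail at which they are optimal.
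\end{abstract}

\section{Introduction}

We consider upper confidence bounds for a tail probability that are computed as
\begin{equation}\label{eq:program}
\sup_G\ \bar G(b)\quad\text{subject to}\quad G\in\cP^D,\qquad E_G[g_j(X)]\le\gamma_j,\ \ j\in\mathcal J .
\end{equation}
Here $\bar G(b)=P_G(X>b)$, the class $\cP^D$ consists of the distributions that are monotone of order $D$ beyond a threshold $a<b$, and the $\gamma_j$ are calibrated from $n$ observations. Order $1$ means a non-increasing density, order $2$ a convex one, and order $\infty$ a completely monotone one.

Mottet and Lam (2017) show how to solve \eqref{eq:program} for every finite $D$, with optional bounds on derivatives at $a$. Their experiments, on the tail $x^{-1}e^{-x}$, show little improvement beyond $D=2$. They suggest that higher-order monotonicity matters little unless the corresponding derivatives are also bounded. This could reflect their choice of moments and calibration, or it could be a limit on all methods. To tell these apart, we ask for the best bound that is valid over $\cP^D$, however it is computed. We say that its \emph{gain} is $W$ if it performs like the binomial bound based on $nW$ observations.

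We give two answers. Both concern completely monotone true tails, since these are the tails for which every order is correctly specified. Write $p=\bar F(b)$, $q=\bar F(a)$, $\ell=\log(q/p)$ and $\lambda=\log(np)$. First, if $\ell$, $\lambda$ and $D$ tend to infinity, the gain is at most
\begin{equation}\label{eq:Wstar}
W^*(\ell,\lambda,D)=\frac14\min_{s\in\mathbb R}\int_{-\ell}^{\lambda}\exp\Big(st-\frac{t^2}{4D}\Big)dt
\ \le\ \min\Big\{\frac{\log(nq)}4,\ \frac{\sqrt{\pi D}}2\Big\}.
\end{equation}
Exponential tails attain $W^*$ under a growth condition on $D$. For fixed $q$ and $p=n^{-\tau}$, the condition is $D/\log n\to\infty$. Thus monotonicity without any derivative bound can give an unbounded gain, but the gain grows slowly whatever method is used.

Second, we find the exact gain for a class of gamma-type tails that contains $x^{-1}e^{-x}$, at levels $p=n^{-\tau}$ and for $D/(\log n)^4\to\infty$. If $\tau<2/\pi$, the best bound multiplies the binomial variance by
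\[
\frac2\pi\arccos\frac{\pi\tau}2 .
\]
This factor vanishes at $p=n^{-2/\pi}$. For $2/\pi<\tau<1$ the gain has order $\log n$, and we identify its constant. In both answers the optimum is attained by \eqref{eq:program} with one moment constraint. The moment function is tuned to the tail in question, but the validity of the bound does not depend on the tuning being right.

We briefly review related work. Moment problems with shape constraints are treated by Popescu (2005) and Van Parys et al.\ (2019), and are applied to tails by Lam and Mottet (2017). The closest analysis of conservativeness is that of Bai et al.\ (2023). They obtain limiting relative errors for convex tails when the distribution is known up to the threshold. Their results concern a given program without sampling error, whereas ours concern all valid procedures.

In statistics, Kiefer and Wolfowitz (1976) and Millar (1979) show that the empirical distribution function remains asymptotically minimax under various shape constraints. Tierney and Lambert (1984) study the efficiency of empirical estimators of fixed functionals in mixture models. These results do not cover a probability that vanishes with $n$. Jewell (1982) and Balabdaoui and Wellner (2010) study estimation of completely monotone and multiply monotone densities. D\"umbgen et al.\ (2017) improve confidence bands in the tails under bi-log-concavity, which, unlike $\cP^D$, excludes heavy tails. Brown and Grabovsky (2024) study deterministic extrapolation of completely monotone functions from an interval. They find an arcsine exponent, and they solve a local version of their problem at a single exponential. We know of no earlier determination of the gains studied here. Our general plan, which pairs a least favorable alternative with a linear statistic, follows Donoho and Liu (1991), Cai and Low (2004) and Armstrong and Koles\'ar (2018). Our contribution is to find these pairs and evaluate them.

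Section~\ref{sec:setting} defines the gain and gives two criteria for computing it. Section~\ref{sec:results} states the main results, Section~\ref{sec:example} applies them to an example, and Section~\ref{sec:conclusion} concludes. The technical proofs are in the Appendix.

\section{Valid Bounds and the Gain from Monotonicity}\label{sec:setting}

We use the mixture description of $\cP^D$ (Williamson 1956, Mottet and Lam 2017). For $1\le D<\infty$, a distribution is in $\cP^D$ if on $(a,\infty)$ it has a density $\int(u-x)_+^{D-1}Q(du)$, with $Q\ge0$, whose derivatives of order less than $D$ have finite right limits at $a$. Nothing is required on $(-\infty,a]$. These classes decrease with $D$. By Bernstein's theorem, their intersection $\cP^\infty$ is described in the same way by the densities
\begin{equation}\label{eq:bernstein}
\int_{(0,\infty)}\theta e^{-\theta(x-a)}\mu(d\theta),\qquad \mu\ge0 .
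\end{equation}
It contains the exponential and Pareto tails. We read $1/D$ as $0$ when $D=\infty$.

Fix $\alpha\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$. A statistic $U$ of $n$ independent observations is \emph{valid} if
\[
P_G\big(U\ge\bar G(b)\big)\ge1-\alpha\qquad\text{for every }G\in\cP^D .
\]
We evaluate $U$ at a true distribution $F$, and put $p=\bar F(b)$ and $q=\bar F(a)$. Unless declared fixed, $F$, $a$, $b$ and $D$ may depend on $n$. Limits are taken as $n\to\infty$.

Mixing $F$ with a very flat exponential tail of weight $c/n$ shows, as in Bahadur and Savage (1956), that every valid bound satisfies
\begin{equation}\label{eq:floor}
P_F(U<c/n)\le\alpha(1-c/n)^{-n},\qquad 0<c<n,\quad F\in\cP^D .
\end{equation}
So valid bounds cannot track probabilities much smaller than $1/n$, and we concentrate on $np\to\infty$. If also $p\to0$, the exact binomial bound satisfies $(U-p)/\sqrt{p/n}\Rightarrow N(z,1)$. This motivates the following definition.

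\begin{definition}
For a sequence $W>0$, put $\sigma=\sqrt{p/(nW)}$. The gain is \emph{at most} $W$ if every sequence of valid bounds satisfies
\[
\limsup P_F(U\le p+y\sigma)\le\Phi(y-z)\qquad\text{for all }y>0 .
\]
The gain \emph{equals} $W$ if, in addition, some valid sequence \emph{attains} it, meaning that these probabilities converge to $\Phi(y-z)$.
\end{definition}

Our first criterion is a form of the two-point method.

\begin{lemma}\label{lem:lower}
Let $pW\to0$. Suppose that for every $v>0$ and $\delta\in(0,1)$ we can realize $X\sim F$ jointly with integrable variables $\xi_1,\xi_2$ such that, with $\xi=\xi_1+\xi_2$:
\begin{enumerate}
\item[(a)] for large $n$, the law of $X$ after reweighting by $(1+\xi)/(1+E\xi)$ is in $\cP^D$;
\item[(b)] $\sup|\xi_1|\to0$, $\limsup nE\xi_1^2\le v^2$, $\xi_2\ge0$ and $nE\min(\xi_2,\xi_2^2)\to0$;
\item[(c)] $\liminf E[\xi;X>b]/\sigma\ge(1-\delta)v$.
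\end{enumerate}
Then the gain is at most $W$.
\end{lemma}

The second criterion lists what is needed of a moment function.

\begin{lemma}\label{lem:upper}
Suppose the gain is at most $W$. Suppose that for every $\delta>0$ and all large $n$ there is a function $g$, vanishing on $(-\infty,a]$, such that
\begin{enumerate}
\item[(i)] $E_G[g(X)]\ge\bar G(b)$ for all $G\in\cP^D$;
\item[(ii)] $E_F[g(X)]\le p+o(\sigma)$;
\item[(iii)] $E_F[g(X)^2]\le(1+\delta+o(1))\,p/W$;
\item[(iv)] $\sup|g|=o(n\sigma)$.
\end{enumerate}
Then the gain equals $W$. It is attained by the optimal value of \eqref{eq:program} with a single constraint $E_G[g(X)]\le\gamma$.
\end{lemma}

The proof calibrates $\gamma$ from the sample means of $g$ and $g^2$.

\section{Results on the Attainable Gain}\label{sec:results}

\subsection{A Sharp Ceiling for Completely Monotone Tails}

Recall that $\ell=\log(q/p)$ and $\lambda=\log(np)$. On the scale of log probabilities, $\ell$ is the distance from the threshold to the target. Likewise $\lambda$ is the distance from the target to the largest observation.

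\begin{theorem}[Ceiling on the Gain]\label{thm:ceiling}
Let $F\in\cP^\infty$ and $\min(\ell,\lambda,D)\to\infty$, with $D=\infty$ allowed. Then the gain is at most $W^*(\ell,\lambda,D)$.
\end{theorem}

Since $F$ may vary with $n$, the statement is uniform over completely monotone tails. The next theorem shows that it cannot be improved.

\begin{theorem}[Attainment at Exponential Tails]\label{thm:exp}
Let $\bar F(x)=qe^{-\theta(x-a)}$ for $x\ge a$, and let $\ell,\lambda\to\infty$. Suppose that $D=\infty$ or
\begin{equation}\label{eq:growth}
\frac{\ell}{\ell+\lambda}\,\log\frac{D}{\ell+\lambda}\to\infty .
\end{equation}
Then the gain equals $W^*(\ell,\lambda,D)$, and it is attained by \eqref{eq:program} with one moment constraint.
\end{theorem}

The alternative in Theorem~\ref{thm:ceiling} adds to each exponential component of $F$ a small component that decays about half as fast near $b$. The information for detecting it is spread over a long range of $x$, and the integral in \eqref{eq:Wstar} adds up this information. The matching linear statistic has a very large bias. The main work in Theorem~\ref{thm:exp} is to remove that bias while keeping condition (i).

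\begin{corollary}\label{cor:constants}
Let $F\in\cP^\infty$ and $\ell,\lambda\to\infty$. The gain is at most $\frac14\log(nq)$ for every choice of $D$, and at most $\frac12\sqrt{\pi D}$ if $D\to\infty$. For a fixed exponential tail and $p=n^{-\tau}$, the gain equals
\begin{enumerate}
\item $\frac12\sqrt{\pi D}$, if $0<\tau<1$, $D/\log n\to\infty$ and $D/(\log n)^2\to0$;
\item $\frac14\log n$, if $\tau=1/2$ and $D/(\log n)^2\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Taking $s=0$ gives the inequality in \eqref{eq:Wstar}. A bound valid over $\cP^D$ is valid over $\cP^\infty$, so the first claim needs no condition on $D$. For the equalities, restrict the integral to $|t|\le\min(\ell,\lambda)$, where $s=0$ is the minimizer. This shows that $W^*$ is asymptotic to the stated values, and Theorem~\ref{thm:exp} applies.
\end{proof}

\subsection{The Exact Gain for Gamma-Type Tails}

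An exponential tail is an extreme point of the family \eqref{eq:bernstein}. When $\mu$ has a density, an alternative can also remove mass from $\mu$ at many rates, and the answer changes.

\begin{assumption}\label{as:gamma}
$F$ and $a$ are fixed, and on $[a,\infty)$ the density of $F$ is
\[
f(x)=e^{-\theta_0x}m(x),\qquad m(x)=\int_0^\infty e^{-ux}\varrho(u)\,du,\qquad\theta_0>0 .
\]
The function $\varrho$ is continuous and positive on $(0,\infty)$, and $\varrho(u)\ge e^{-Cu}$ for some $C$ and all large $u$. The integral converges for some $x<a$, and $m$ is regularly varying at infinity with index $-\beta$.
\end{assumption}

Gamma distributions with shape less than one satisfy this for any $a>0$.

\begin{theorem}[Transition at $p=n^{-2/\pi}$]\label{thm:gamma}
Let Assumption~\ref{as:gamma} hold, and let $p=n^{-\tau+o(1)}$ with $\tau\in(0,1)$ and $\tau\ne2/\pi$. Put
\begin{equation}\label{eq:Wgamma}
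W=\begin{cases}
\dfrac{\pi}{2\arccos(\pi\tau/2)}, & \tau<2/\pi,\\[3mm]
\dfrac{\log n}4\,\displaystyle\min_{s\in\mathbb R}\int_{2/\pi}^1(x/\tau)^\beta e^{s(x-\tau)}dx, & \tau>2/\pi .
\end{cases}
\end{equation}
For every choice of $D$, the gain is at most $W$. If $D=\infty$ or $D/(\log n)^4\to\infty$, the gain equals $W$, and it is attained by \eqref{eq:program} with one moment constraint.
\end{theorem}

The proof can be summarized as follows. Take $\theta_0=1$, and write a perturbation of the density as $e^{-x/2}$ times a function of $x$. Signed changes of $\varrho$ can make this function oscillate at frequency $\omega$, with detectable amplitude, only up to the point $x=(2/\pi)(1+4\omega^2)^{-1/2}\log n$. At $b\approx\tau\log n$ only a band of low frequencies is therefore uncertain. This band carries the fraction $(2/\pi)\arccos(\pi\tau/2)$ of the binomial variance. For $\tau>2/\pi$ the band is empty, and the mechanism of Theorem~\ref{thm:ceiling} takes over on the range $[(2/\pi)\log n,\log n]$.

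\section{Example}\label{sec:example}

Mottet and Lam (2017) test their method on $\bar F(x)=x^{-1}e^{-x}$ with $a=1.35$. The density is $e^{-x}(x^{-1}+x^{-2})$, so Assumption~\ref{as:gamma} holds with $\theta_0=1$, $\varrho(u)=1+u$ and $\beta=1$. Theorem~\ref{thm:gamma} gives the following best limiting gains over all orders and all valid procedures.
\begin{center}
\begin{tabular}{c|ccccc}
$\tau$ & $0.2$ & $0.4$ & $0.5$ & $0.6$ & between $2/\pi$ and $1$\\\hline
Gain at $p=n^{-\tau}$ & $1.26$ & $1.76$ & $2.35$ & $4.61$ & of order $\log n$
\end{tabular}
\end{center}
For instance, at $p=n^{-1/2}$ no choice of moments, derivative bounds or order of monotonicity does better than collecting $2.36$ times as much data.

These figures are limits, and they are not predictions for the sample size $n=500$ used in that study. Its best reported bounds at $p=10^{-4}$ lie below $1/n$. They rest on normal approximations for sample moments, which do not hold uniformly over $\cP^D$, so \eqref{eq:floor} does not apply to them.

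\section{Conclusion}\label{sec:conclusion}

For completely monotone tails with $\ell,\lambda\to\infty$, monotonicity of any order is worth at most a factor $\frac14\log n$ in sample size, and this constant is sharp. At exponential and gamma-type tails, and for the orders in Theorems~\ref{thm:exp} and~\ref{thm:gamma}, program \eqref{eq:program} loses nothing against other valid procedures. We have not determined the exact gain for smaller orders or at $\tau=2/\pi$. Our moment functions depend on the decay rate of $F$, and on $\beta$ in Theorem~\ref{thm:gamma}. We have not studied choosing these from the data.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aizenberg L (1993) \emph{Carleman's Formulas in Complex Analysis}. Kluwer.

Armstrong TB, Koles\'ar M (2018) Optimal inference in a class of regression models. \emph{Econometrica} 86:655--683.

Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27:1115--1122.

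Bai Y, Lam H, Zhang X (2023) A distributionally robust optimization framework for extreme event estimation. arXiv:2301.01360.

Balabdaoui F, Wellner JA (2010) Estimation of a $k$-monotone density: characterizations, consistency and minimax lower bounds. \emph{Statist. Neerlandica} 64:45--70.

Brown HJ, Grabovsky Y (2024) On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Cai TT, Low MG (2004) An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.} 32:1805--1840.

Donoho DL, Liu RC (1991) Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19:668--701.

D\"umbgen L, Kolesnyk P, Wilke RA (2017) Bi-log-concave distribution functions. \emph{J. Statist. Plann. Inference} 184:1--17.

Herrmann O (1971) On the approximation problem in nonrecursive digital filter design. \emph{IEEE Trans. Circuit Theory} 18:411--413.

Jewell NP (1982) Mixtures of exponential distributions. \emph{Ann. Statist.} 10:479--484.

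Kiefer J, Wolfowitz J (1976) Asymptotically minimax estimation of concave and convex distribution functions. \emph{Z. Wahrsch. Verw. Gebiete} 34:73--85.

Lam H, Mottet C (2017) Tail analysis without parametric models: a worst-case perspective. \emph{Oper. Res.} 65:1696--1711.

Millar PW (1979) Asymptotic minimax theorems for the sample distribution function. \emph{Z. Wahrsch. Verw. Gebiete} 48:233--252.

Mottet C, Lam H (2017) On optimization over tail distributions. arXiv:1711.00573.

Popescu I (2005) A semidefinite programming approach to optimal-moment bounds for convex classes of distributions. \emph{Math. Oper. Res.} 30:632--657.

Szeg\H{o} G (1975) \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

Tierney L, Lambert D (1984) Asymptotic efficiency of estimators of functionals of mixed distributions. \emph{Ann. Statist.} 12:1380--1387.

Van Parys BPG, Goulart PJ, Morari M (2019) Distributionally robust expectation inequalities for structured distributions. \emph{Math. Program.} 173:251--280.

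Williamson RE (1956) Multiply monotone functions and their Laplace transforms. \emph{Duke Math. J.} 23:189--207.
\par}

\appendix
\section*{Appendix}

Throughout, $\delta>0$ is small and fixed, constants may depend on it, and inequalities are asserted for large $n$.

\section{Technical Proofs for Section~\ref{sec:setting}}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Given $y>0$, choose $v$ and $\delta$ with $(1-\delta)v>y$. Let $G$ be the law in (a). By (b), $E\xi=O(n^{-1/2})$, and $pW\to0$ then gives $pE\xi=o(\sigma)$. Hence
\[
\bar G(b)-p=\frac{E[\xi;X>b]-pE\xi}{1+E\xi}>y\sigma ,
\]
and validity implies $P_G(U\le p+y\sigma)\le\alpha$. Moreover,
\[
E\big(\sqrt{1+\xi}-\sqrt{1+\xi_1}\big)^2\le E\min(\xi_2,\xi_2^2)=o(1/n).
\]
So reweighting with $\xi_1$ in place of $\xi$ changes the law of $n$ observations by $o(1)$ in total variation.

Pass to a subsequence on which $n\operatorname{Var}\xi_1\to v_1^2\le v^2$. Since $\sup|\xi_1|\to0$, the log likelihood ratio of the reweighting with $\xi_1$ converges to $N(-v_1^2/2,v_1^2)$ under the original measure. The Neyman--Pearson lemma gives $\limsup P_F(U\le p+y\sigma)\le\Phi(v-z)$. Now let $\delta\downarrow0$ and $v\downarrow y$.
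\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
By a diagonal argument we may assume that (iii) holds with $\delta=0$. Put $Y_i=g(X_i)/(\sqrt n\,\sigma)$, with sample mean $\bar Y$. There are $\varepsilon,\eta\to0$ such that $\varepsilon/\eta\to0$, $|Y_i|\le\varepsilon\sqrt n$ and $E_FY_1^2\le1+\eta$.

Let $z_n\ge z$ be the least number for which $P(\sqrt n(EY_1-\bar Y)>z_n)\le\alpha$ under every law with $|Y_1|\le\varepsilon\sqrt n$ and $EY_1^2\le1+3\eta$. The Lindeberg theorem applies along any sequence of such laws, so $z_n\to z$. Set
\[
\gamma=\frac1n\sum_ig(X_i)+z_n\sigma\quad\text{if }\ \frac1n\sum_iY_i^2\le1+2\eta,
\qquad\gamma=\sup g\quad\text{otherwise.}
\]
The variance of $n^{-1}\sum Y_i^2$ is at most $\varepsilon^2EY_1^2$. If $E_GY_1^2>1+3\eta$, Chebyshev's inequality shows that the first case has probability at most $\varepsilon^2(1+3\eta)/\eta^2\le\alpha$. For all other $G$, the definition of $z_n$ applies. So every $G\in\cP^D$ is feasible with $P_G$-probability at least $1-\alpha$, and the optimal value $U$ is valid.

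By (i), $U\le\gamma$. Under $F$ the first case has probability tending to one, and in that case (ii) gives
\[
(U-p)/\sigma\le\sqrt n(\bar Y-E_FY_1)+z+o(1).
\]
Every subsequential limit law of the right side is $N(z,v^2)$ with $v\le1$. If $v<1$, any $y>z$ contradicts the assumption that the gain is at most $W$. Hence $v=1$, and the result follows.
\end{proof}

\section{Technical Proofs for Theorems~\ref{thm:ceiling} and~\ref{thm:exp}}

Write $d=D-1$ and $W=W^*(\ell,\lambda,D)$. Let $s$ be the minimizer in \eqref{eq:Wstar}, and put
\[
\phi(t)=\exp\Big(\frac{st}2-\frac{t^2}{8D}\Big).
\]

\begin{lemma}\label{lem:W}
We have $\frac14e^{-1/4}\min(\ell,\lambda,\sqrt D)\le W\le\min(\ell,\lambda,\sqrt D)$ and $|s|\le11/W$. On $[-\ell,\lambda]$, the function $\phi^2/(4W)$ is a probability density with mean $0$ and variance at most $2D$.
\end{lemma}

\begin{proof}
For the lower bound, integrate over the side of $0$ on which $st\ge0$. For the upper bounds, try the values $-1/\ell$, $1/\lambda$ and $0$ in place of $s$. Next,
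\[
4W\ge e^{-1/4}\int_0^We^{|s|t}dt\ge e^{-1/4}|s|W^2/2,
\]
which bounds $|s|$. The mean vanishes by optimality of $s$. Finally, conditioning a normal law of variance $2D$ on an interval does not increase its variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Let $\vartheta=(1-s)/2$ and $h(t)=(1-\vartheta t/d)_+^d$, or $h(t)=e^{-\vartheta t}$ if $D=\infty$. In both cases $h(t)\le e^{-\vartheta t}$ and $\int_0^\infty h\to2$. We first show that
\begin{equation}\label{eq:hnorm}
\int_{-c\ell}^{c'\lambda}h(t)^2e^t\,dt=(4+o(1))W\qquad\text{whenever }c,c'\to1 .
\end{equation}
Pass to a subsequence on which $sW$, $W^2/D$, $\ell/W$ and $\lambda/W$ converge, the last two possibly to $\infty$. The functions $u\mapsto\phi(Wu)^2$ and $u\mapsto h(Wu)^2e^{Wu}$ are log-concave and equal $1$ at $0$. By Taylor expansion they converge locally uniformly to the same function. By Fatou's lemma, this limit is integrable over the limit of $[-\ell/W,\lambda/W]$. If an endpoint of that interval is infinite, the limit is therefore below $1$ at some point on that side. Beyond this point, log-concavity gives both sequences a common exponentially decaying bound. Dominated convergence now proves \eqref{eq:hnorm}.

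Represent $F$ by \eqref{eq:bernstein}, with the rate $\theta$ as a latent variable, and put $T=\theta(X-b)$. On $\{X>a\}$ the law of $(\theta,T)$ is
\[
p\,\nu(d\theta)\,e^{-t}dt\quad\text{on }\{t>-\theta(b-a)\},\qquad\text{where }\ \nu(d\theta)=p^{-1}e^{-\theta(b-a)}\mu(d\theta).
\]
Here $\nu$ is a probability measure and $\int e^{\theta(b-a)}d\nu=e^\ell$. Let $c_\pm=1\pm W^{-1/2}$. Markov's inequality gives $\nu\{\theta(b-a)>c_+\ell\}\le e^{-\sqrt W}\to0$. Define
\[
\xi=\varepsilon\,h(T)e^T\,\one\{X>a,\ \theta(b-a)\le c_+\ell\},\qquad\varepsilon=\frac{v}{\sqrt{4Wnp}},
\]
and let $\xi_1=\xi\one\{T\le c_-\lambda\}$ and $\xi_2=\xi-\xi_1$.

Reweighting adds to the density a positive mixture of the functions $h(\theta(x-b))$ with bounded $\theta$. So condition (a) of Lemma~\ref{lem:lower} holds. Since $(1-\vartheta)c_-\le1/2$, we have $\xi_1\le\varepsilon e^{\lambda/2}=v/\sqrt{4W}\to0$. By \eqref{eq:hnorm},
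\[
nE\xi_1^2\le v^2+o(1),\qquad nE[\xi^2;\,c_-\lambda<T\le c_+\lambda]\to0 .
\]
Since $\vartheta c_+\ge1/2$, we also have $nE[\xi;T>c_+\lambda]\le np\varepsilon e^{-\lambda/2}/\vartheta\to0$. This proves (b). Finally, $E[\xi;X>b]=(2+o(1))\varepsilon p=(1+o(1))v\sigma$, and $pW\le\ell e^{-\ell}\to0$. Lemma~\ref{lem:lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
We verify Lemma~\ref{lem:upper} in the variable $t=\theta(x-b)$, in which $F$ has density $pe^{-t}$ on $(-\ell,\infty)$. Let $\|\cdot\|$ be the norm of $L^2(e^{-t}dt)$. In this proof $W$, $s$ and $\phi$ refer to the shorter interval $I=[-(1-\delta)\ell,(1-\delta)\lambda]$, while $W^*$ and $\sigma$ refer to $[-\ell,\lambda]$. Rescaling $t$ in \eqref{eq:Wstar} gives $(1-\delta)W^*\le W\le W^*$. Note that \eqref{eq:growth} implies $\ell+\lambda=o(D)$.

\medskip\noindent\emph{Step 1: The moment function.} Put
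\[
r_+(t)=\frac{1+\delta}{2W}\,e^{t/2}\phi(t)\one_I(t),\qquad r=r_+-\one_{(0,\sqrt W)} .
\]
Then $\|r_+\|^2=(1+\delta)^2/W$ and $\|r\|\le2$. Let $N$ be the largest even integer not exceeding $\delta\ell/8$, and let $R(x)=\sum_{j=0}^{N-1}\binom{N+j-1}{j}x^j$. Then $R(1)\le4^N$ and
\begin{equation}\label{eq:flat}
(1-x)^NR(x)+x^NR(1-x)=1 .
\end{equation}
Indeed, in Bernoulli trials either $N$ failures or $N$ successes come first. This is the identity behind the maximally flat filter of Herrmann (1971). Define operators
\[
S\psi(t)=e^{-4}\psi(t+4),\qquad B\psi(t)=\int_0^4e^{-u}\psi(t+u)\,du ,
\]
and let $M=(1-S)^NR(S)$ and $P=B^NR(S)$. With $\partial$ denoting differentiation, we have $1-S=(1-\partial)B$, so $M=(1-\partial)^NP$. The operator $P$ preserves non-negativity. Put $\epsilon=3\sqrt{N/d}\to0$ and $\eta=2(4\epsilon)^N$, with $\eta=0$ if $D=\infty$. Our moment function is
\[
g=\one_{(0,\infty)}+(M+\eta P)r .
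\]
The operators move supports to the left by less than $8N\le\delta\ell$, so $g$ vanishes for $t\le-\ell$.

\medskip\noindent\emph{Step 2: Conditions (ii)--(iv).} Both in $\|\cdot\|$ and in the supremum norm, $S$ has norm at most $e^{-2}$ and $P$ has norm at most $16^N$. By \eqref{eq:flat}, $M-1$ has norm at most $(4e^{-2}(1+e^{-2}))^N\le0.62^N$. By \eqref{eq:growth},
\[
16^N\eta=2\big(192\sqrt{N/d}\big)^N\le e^{-2(\ell+\lambda)} .
\]
Now $g=r_++\one_{[\sqrt W,\infty)}+(M-1+\eta P)r$, and $W\le\ell$. Hence $\|g\|^2\le(1+\delta)^2(1+o(1))/W$. This gives (iii), since $\delta$ is arbitrary.

The integral against $e^{-t}dt$ is unchanged by $S$ and multiplied by $4$ by $B$. So $Mr$ has integral zero, and by the Cauchy--Schwarz inequality
\[
E_Fg-p\le p\,16^N\eta\,e^{\ell/2}\|r\|=o(pe^{-\lambda})=o(\sigma).
\]
Finally, Lemma~\ref{lem:W} gives $\sup|g|=O(e^{(1+s)(1-\delta)\lambda/2})=o(e^{\lambda/2}/\sqrt\lambda)=o(n\sigma)$.

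\medskip\noindent\emph{Step 3: A positive kernel.} Let $D<\infty$. Condition (i) holds if the convolution of $(M+\eta P)r$ with $v\mapsto v_+^d$ is non-negative. This convolution equals $P(r*k)$, where
\[
k(v)=\big((1-\partial)^N+\eta\big)v_+^d .
\]
So it suffices to prove $r*k\ge0$. By Rodrigues' formula (Szeg\H{o} 1975, Section 5.1),
\[
k(v)=v^d\big(C(v)+\eta\big),\qquad C(v)=\prod_{i=1}^N(1-v_i/v),\qquad v>0,
\]
where the $v_i$ are the zeros of the Laguerre polynomial $L_N^{(d-N)}$. By the three-term recurrence, they are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $2j+d-N+1$ for $0\le j<N$, and its off-diagonal entries are $\sqrt{j(j+d-N)}$ for $1\le j<N$. Gershgorin's theorem gives $|v_i-d|\le\epsilon d$.

If $|v-d|\ge2\epsilon d$, then $C(v)>0$ because $N$ is even, and $|C'/C|\le N/v+N/(\epsilon d)$. If $|v-d|<2\epsilon d$, then $|C|\le(4\epsilon)^N=\eta/2$ and $|C'|\le2N(4\epsilon)^{N-1}/d$. Since $N/(\epsilon d)=\epsilon/9$, both cases give
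\begin{equation}\label{eq:slope}
k(v)>0,\qquad\Big|(\log k)'(v)-\frac dv\Big|\le\frac Nv+\epsilon\qquad(v>0).
\end{equation}
For $v\ge3d/2$ we have $v-v_i\ge v/4$. There both $v^dC(v)$ and $\eta v^d$ are increasing, and the second derivatives of their logarithms are at least $-(d+16N)/v^2$. Such a lower bound is preserved under sums. So $k$ is increasing on this range and
\begin{equation}\label{eq:curv}
(\log k)''(v)\ge-(d+16N)/v^2\qquad(v\ge3d/2).
\end{equation}

\medskip\noindent\emph{Step 4: Condition (i).} Clearly $(r*k)(u)\ge0$ for $u\le0$. For $u>0$ we must show $I_1\ge I_2$, where
\[
I_1=\int r_+(t)\frac{k(u-t)}{k(u)}dt,\qquad I_2=\int_0^{\sqrt W}\frac{k(u-t)}{k(u)}dt .
\]
Let $\delta_1=\delta/10$. For $|t|\le\sqrt W$, Lemma~\ref{lem:W} gives $r_+(t)\ge e^{t/2}/(4W)$. The estimates below are uniform in $u$.

If $d/u\ge1/2+\delta_1$, then \eqref{eq:slope} gives $(\log k)'\ge(1+\delta_1)/2$ on $(0,u+\sqrt W]$. Hence $I_2\le2$, while $I_1\ge(4W)^{-1}\int_{-\sqrt W}^0e^{\delta_1|t|/2}dt\to\infty$.

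If $d/u\le1/2-\delta_1$, then $0\le(\log k)'\le(1-\delta_1)/2$ on $[u-\sqrt W,u]$. Hence $I_2\le\sqrt W$, while $I_1\ge(4W)^{-1}\int_0^{\sqrt W}e^{\delta_1t/2}dt\ge\sqrt W$.

If $|d/u-1/2|<\delta_1$, then \eqref{eq:slope} gives $I_2\le2/(1-2\delta_1)+o(1)$. Since $\lambda=o(d)$, \eqref{eq:curv} gives $(\log k)''(u-t)\ge-(1+5\delta_1)/(4D)$ for $t\in I$. By Taylor's theorem there is a real $c$, depending on $u$, such that
\[
e^{t/2}\,\frac{k(u-t)}{k(u)}\ge\phi(t)\exp\Big(ct-\frac{5\delta_1t^2}{8D}\Big),\qquad t\in I .
\]
Apply Jensen's inequality with the density $\phi^2/(4W)$ of Lemma~\ref{lem:W}. It gives $I_1\ge2(1+\delta)e^{-5\delta_1/4}$, which exceeds $2/(1-2\delta_1)$. This proves (i) for $D<\infty$.

For $D=\infty$ and any $\theta'>0$, use the same three cases with $k(v)=e^{\theta'v}$ on $\mathbb R$ and with $\theta'$ in place of $d/u$. They show that $\int r(t)e^{-\theta't}dt\ge0$. Applying $M$ multiplies this integral by $(1-x)^NR(x)\ge0$, where $x=e^{4(\theta'-1)}$. So (i) holds in this case too.
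\end{proof}

\section{Technical Proofs for Theorem~\ref{thm:gamma}}

After scaling and translating $X$, we may assume that $\theta_0=1$, $a>0$, and $\varrho(u)\ge1$ for large $u$. Put $L=\log n$. Regular variation gives $p\sim f(b)$, $b\sim\tau L$ and $L^{-\beta-1}\le pe^b\le O(1)$. Also, $m$ is decreasing, and $m(x)/m(b)\sim(x/b)^{-\beta}$ uniformly for $x/L$ in compact subsets of $(0,\infty)$.

In this section $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$, and $\hat w(s)=\int w(x)e^{-sx}dx$. Let
\[
w_b(x)=e^{-(x-b)/2}\one\{x>b\},\qquad\text{so that}\qquad\hat w_b(s)=\frac{e^{-sb}}{s+1/2}.
\]
The part of $w_b$ with frequencies $|\omega|<\Omega$ has squared norm $V(\Omega)=(2/\pi)\arctan2\Omega$. For $\tau<2/\pi$, define $\Omega_0>0$ by $\sqrt{1+4\Omega_0^2}=2/(\pi\tau)$. Then $V(\Omega_0)=1/W$.

\subsection{The Gain Is at Most $W$}

Let $c=1/2+\delta$ and $\kappa=(1-\delta)L/\pi$, and put
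\[
A(s)=\exp\big(-\kappa\arcsin(s/c)\big).
\]
This function is analytic off the real rays $|s|\ge c$ and is bounded by $e^{\kappa\pi/2}=n^{(1-\delta)/2}$. On the imaginary axis, $A(i\omega)=e^{-i\kappa\arsinh(\omega/c)}$. Let $\cA$ be the unitary operator on $L^2(\mathbb R)$ with this Fourier multiplier, and let
\[
\Pi=\cA\,\one_{(-\infty,0)}\,\cA^{-1}.
\]
This is an orthogonal projection, and it maps real functions to real functions.

\begin{lemma}\label{lem:signed}
For real $w\in L^2(\mathbb R)$ there is a real function $\zeta$, with $|\zeta|\le n^{(1-\delta)/2}\|w\|$, such that $\Pi w(x)=\int_c^\infty e^{-sx}\zeta(s)\,ds$ for almost every $x>0$.
\end{lemma}

\begin{proof}
Write $\Pi w=\cA\psi$, where $\psi$ is supported in $(-\infty,0)$ and $\|\psi\|\le\|w\|$. Suppose first that $\psi$ is smooth with compact support. Then $\hat\psi$ is entire and decays rapidly in the closed left half-plane. In $(2\pi i)^{-1}\int_{i\mathbb R}A(s)\hat\psi(s)e^{sx}ds$, move the contour onto the two sides of $(-\infty,-c]$. The boundary values of $A$ there are complex conjugates. We obtain the representation with $\zeta(s)$ equal to $\hat\psi(-s)$ times a fixed real function bounded by $e^{\kappa\pi/2}$. Since $|\hat\psi(-s)|\le\|\psi\|/\sqrt{2s}\le\|\psi\|$ for $s\ge c$, the bound follows. The general case follows by approximation in $L^2$.
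\end{proof}

Suppose that $\varepsilon\|w\|=O((np)^{-1/2})$. By Lemma~\ref{lem:signed}, the function
\begin{equation}\label{eq:signed}
\varepsilon p\,e^{-(x-b)/2}\,\Pi w(x),\qquad x>a,
\end{equation}
is a signed mixture of the exponentials $e^{-\theta x}$ with $\theta\ge1+\delta$. Its mixing density is $O(n^{-\delta/2})$, whereas $\varrho$ is bounded away from zero on $[\delta,\infty)$. So \eqref{eq:signed} is $o(f(x))$ uniformly in $x$. Adding it to $f$, or subtracting it, gives a member of $\cP^\infty$ after normalization.

We apply Lemma~\ref{lem:lower} with $\xi=\varepsilon p\,e^{-(X-b)/2}\varphi(X)\one\{X>a\}/f(X)$ for a suitable $\varphi$. For any $\varphi$,
\begin{equation}\label{eq:xi}
E[\xi;X>b]=\varepsilon p\int\varphi\,w_b,\qquad
nE[\xi^2;X\le2L]\sim np\,\varepsilon^2\int_a^{2L}\varphi(x)^2\frac{m(b)}{m(x)}dx .
\end{equation}
The weight $m(b)/m(x)$ is bounded on $(a,2L)$. Since $n\bar F(2L)\to0$, the range $X>2L$ is negligible for bounded variables. Clearly $pW\to0$.

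\medskip\noindent\emph{The case $\tau<2/\pi$.} Take $\varphi=\Pi w_b$, and define $\Omega>0$ by $\kappa/\sqrt{c^2+\Omega^2}=\tau L$. Then $\Omega$ does not depend on $n$, and $\Omega\to\Omega_0$ as $\delta\to0$. We claim that $\varphi(b+\cdot)$ converges in $L^2$ to the part of $w_b(b+\cdot)$ with frequencies $|\omega|<\Omega$.

Since $\Pi$ has norm one, it suffices to treat functions with transform $e^{-i\omega b}\chi(\omega)$. Here $\chi$ is smooth and has compact support in either $\{|\omega|<\Omega\}$ or $\{|\omega|>\Omega\}$. The image of such a function under $\cA^{-1}$ is
\[
\frac1{2\pi}\int\chi(\omega)\exp\big(i[\omega(x-b)+\kappa\arsinh(\omega/c)]\big)\,d\omega .
\]
The phase has derivative $x-b+\kappa/\sqrt{c^2+\omega^2}$ and second derivative $O(L)$. The modulus of the derivative is at least a constant times $|x|+L$, for $x>0$ in the first case and for $x<0$ in the second. One integration by parts bounds the integral by $O(1/(|x|+L))$ on that half-line. Up to $O(L^{-1/2})$ in norm, $\Pi$ therefore keeps the first kind of function and annihilates the second. This proves the claim.

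Both integrals in \eqref{eq:xi} now tend to $V(\Omega)$. Take $\varepsilon=v/\sqrt{npV(\Omega)}$ and $\xi_2=0$. Then (a) and (b) hold, and $E[\xi;X>b]/\sigma\to v\sqrt{V(\Omega)/V(\Omega_0)}$. Since $\delta$ is arbitrary, Lemma~\ref{lem:lower} applies.

\medskip\noindent\emph{The case $\tau>2/\pi$.} Let $s_0$ be the minimizer in \eqref{eq:Wgamma}, and let $h(x)=e^{s_0(x-b)/(2L)}$. Put $\tau_\delta=(1-\delta)\kappa/(cL)$, which increases to $2/\pi$ as $\delta\downarrow0$. Take
\[
w=h\one_{(0,\tau_\delta L)},\qquad\varphi=h-\Pi w,\qquad
\varepsilon=\frac v{\sqrt{npZ}},\qquad Z=L\int_{\tau_\delta}^1(x/\tau)^\beta e^{s_0(x-\tau)}dx .
\]
The term $h$ adds a positive multiple of a decaying exponential to $f$. Also $\|w\|=O(\sqrt L)$, so the remarks after \eqref{eq:signed} apply and (a) holds.

We need two estimates. First, $\|\Pi w-w\|=o(\sqrt L)$. To see this, rescale $x$ by $L$. The multiplier of $\cA^{-1}$ becomes $e^{i\kappa\arsinh(\omega/(cL))}$, so $\cA^{-1}$ converges strongly to the left shift by $\kappa/(cL)>\tau_\delta$. The rescaled $w$ converges in $L^2$ to a function supported in $[0,\tau_\delta]$, and the shift moves this support into $(-\infty,0)$.

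Second, $\|\Pi w_b\|$ is exponentially small in $L$. For $0<s<c$ we have $\operatorname{Re}\arcsin((s+i\omega)/c)\le\arcsin(s/c)$. Plancherel's identity on the line with real part $s$ gives
\[
\|\Pi w_b\|\le\|e^{-sx}\cA^{-1}w_b\|\le\exp\big(\kappa\arcsin(s/c)-sb\big).
\]
Since $\lim b/\kappa>1/c$, a small fixed $s$ gives the estimate. Hence $\langle\Pi w,w_b\rangle=\langle w,\Pi w_b\rangle\to0$, and
\[
E[\xi;X>b]=(2+o(1))\varepsilon p=(1+o(1))\,v\sigma\sqrt{4W/Z}.
\]
This gives (c), because $Z/(4W)\to1$ as $\delta\to0$.

Let $\xi_2$ be the contribution of $h$ to $\xi$ on $\{X>L-\sqrt L\}$, and let $\xi_1=\xi-\xi_2$. On $\{X\le L-\sqrt L\}$ the contribution of $h$ is $O(e^{-\sqrt L/2}/m(L))$, so $\sup|\xi_1|\to0$. The first estimate and \eqref{eq:xi} give $nE\xi_1^2\to v^2$. Finally,
\[
nE[\xi_2^2;\,X\le L+\sqrt L]=O(L^{-1/2}),\qquad nE[\xi_2;\,X>L+\sqrt L]=O(e^{-\sqrt L/2}).
\]
So (b) holds, and Lemma~\ref{lem:lower} applies. In both cases the alternatives lie in $\cP^\infty$, so the conclusion holds for every $D$.\qed

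\subsection{The Gain $W$ Is Attained}

We begin with a formula of Carleman type; see Aizenberg (1993) for the general method. It approximately reproduces every exponential of rate at least $c$ from its values on a bounded interval.

\begin{lemma}\label{lem:carleman}
Let $c,Y,y>0$, and let $\Theta(x)=c\int_x^Yt^{-1}\sqrt{Y^2-t^2}\,dt$ for $0<x<Y$. Suppose that either $y>Y$, or $y<Y$ and $\Theta(y)\in2\pi\mathbb Z$. Put $J=c\int_Y^yt^{-1}\sqrt{t^2-Y^2}\,dt$ in the first case and $J=0$ in the second. Define
\[
k(x)=e^{-J}\,\frac{2y\sin\Theta(x)}{\pi(y^2-x^2)}\,\one_{(0,Y)}(x).
\]
Then $|e^{-sy}-\hat k(s)|\le e^{-c\pi Y/2}$ for all $s\ge c$.
\end{lemma}

\begin{proof}
On the right half-plane cut along $(0,Y]$, let
\[
\Psi(\zeta)=c\big[\sqrt{\zeta^2-Y^2}+Y\arcsin(Y/\zeta)-\pi Y/2\big].
\]
Then $\Psi(Y)=0$ and $\Psi'(\zeta)=c\sqrt{\zeta^2-Y^2}/\zeta$. So $\Psi(x\pm i0)=\mp i\Theta(x)$ on the cut, and $\Psi(y)=J$ if $y>Y$. Moreover, $\Psi(\zeta)-c\zeta$ is bounded, and $\operatorname{Re}\Psi=-c\pi Y/2$ on the imaginary axis.

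Apply the residue theorem to $e^{\Psi(\zeta)-s\zeta}\,2y/(\zeta^2-y^2)$, which is $O(|\zeta|^{-2})$ at infinity. After division by $2\pi i$, the cut contributes $e^J\hat k(s)$. The imaginary axis contributes at most $e^{-c\pi Y/2}$ in modulus. The residue at $y$ is $e^{J-sy}$. If $y<Y$, then $e^\Psi=1$ on both sides of the cut at $y$, and the two half-residues add up to this same value. Dividing by $e^J\ge1$ finishes the proof.
\end{proof}

From now on $c=1/2-\delta$ and $Y=(1+\delta)L/(2\pi c)+O(1)$. Let $K$ be convolution with $k(y+\cdot)$, which multiplies transforms by $e^{sy}\hat k(s)$. We shall choose $y$ and a compactly supported function $\rho_0$, and put
\[
\rho=(1-K)^2\rho_0 .
\]
For some constant $c_1>0$, the choices will have the following properties:
\begin{enumerate}
\item[(P1)] $\hat\rho_0(s)\ge0$ for all $s>-1/2$;
\item[(P2)] $\int|\rho_0|=O(1)$, and $\rho_0$ vanishes to the left of $2y+c_1L$;
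\item[(P3)] $\rho$ is supported in $[c_1L,(1-c_1)L]$, and $\sup|\rho|=O(L)$;
\item[(P4)] $\limsup W\int(w_b+\rho)^2\,m(x)/m(b)\,dx\le1+\delta'$, where $\delta'\to0$ as $\delta\to0$.
\end{enumerate}

\medskip\noindent\emph{Step 1: The choice for $\tau<2/\pi$.} Let $y=(1-\delta)b/2$, so that $\lim y/Y<1$. The derivative of $\Theta(y)$ with respect to $Y$ is $c\operatorname{arcosh}(Y/y)$, which is bounded away from zero. We can therefore choose the $O(1)$ term in $Y$ so that $\Theta(y)\in2\pi\mathbb Z$. With $H=1/\delta$, put
\[
\rho_0(b+t)=\frac2H\one\{H<|t|<2H\}-e^{-t/2}\one\{0<t<H\}.
\]
As functions of $t$, the first term has transform at least $2e^{|s|H}$, and the subtracted term has transform at most $2e^{|s|H}$. This gives (P1), and (P2) is clear. Also $\|w_b+\rho_0\|^2=O(\delta)$, with an absolute constant.

Let $\Omega_n=-\Theta'(y)=c\sqrt{Y^2-y^2}/y$. It has a limit $\Omega$, and $\Omega\to\Omega_0$ as $\delta\to0$. For $|t|\le\sqrt L$, Taylor expansion gives
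\[
k(y+t)=\frac{\sin\Omega_nt}{\pi t}+O\Big(\frac{1+|t|}L\Big),
\]
and $|k(y+t)|\le1/|t|$ for all $t$. Hence $\int|k|=O(\log L)$, and the two kernels differ by $O(L^{-1/4})$ in $L^2$. The support of $\rho$ lies in $[\delta b-2H,\ \delta b+2Y+2H]$, so (P3) holds for small $\delta$.

Let $K_0$ be convolution with $\sin(\Omega_nt)/(\pi t)$. It is the projection onto frequencies $|\omega|<\Omega_n$, and
\[
\|\rho-(1-K_0)\rho_0\|=\|(2-K-K_0)(K_0-K)\rho_0\|=O(L^{-1/4}\log L).
\]
Thus $\rho(b+\cdot)$ converges in $L^2$, and $w_b+\rho=K_0w_b+(1-K_0)(w_b+\rho_0)+o(1)$ in $L^2$. It follows that $\lim\|w_b+\rho\|^2\le V(\Omega)+O(\delta)$. The weight $m(x)/m(b)$ is bounded on the support of $w_b+\rho$, and it tends to $1$ for fixed $x-b$. This gives (P4).

\medskip\noindent\emph{Step 2: The choice for $\tau>2/\pi$.} Let $y=(1+\delta)Y$ and $I=[2y+\delta L,(1-\delta)L]$. For small $\delta$, the point $b$ lies in $I$ at a distance of order $L$ from both ends. Let $s_0$ minimize
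\[
Z=\int_I(x/b)^\beta e^{s_0(x-b)/L}dx .
\]
Then $s_0=O(1)$, and $\lim_nZ/(4W)\to1$ as $\delta\to0$. The integrand divided by $Z$ is a probability density with mean $b$. Put
\[
\rho_+(x)=\frac{2(1+\delta)}Z\,(x/b)^\beta e^{s_0(x-b)/(2L)}\one_I(x),\qquad
\rho_0=\rho_+-w_b\one_{(b,b+\sqrt L)} .
\]
By Jensen's inequality, $e^{sb}\hat\rho_+(s)\ge2(1+\delta)$ for all real $s$. For $s>-1/2$, the corresponding quantity for the subtracted term is at most $\min\{\sqrt L,1/(s+1/2)\}$. This proves (P1) when $s\ge-\delta/(2+2\delta)$. For smaller $s$, the quantity $e^{sb}\hat\rho_+(s)$ is exponentially large in $L$, so (P1) holds there too. Property (P2) is clear.

Here $J$ has order $L$, so $\int|k|$ is exponentially small in $L$. The same is then true of $\rho-\rho_0$, in both $L^2$ and the supremum norm. The support of $\rho$ lies in $[\delta L,(1-\delta)L]$, which gives (P3). Finally, $w_b+\rho=\rho_++O(e^{-\sqrt L/2})$ in $L^2$. The integral in (P4) is therefore asymptotic to $4(1+\delta)^2/Z$, which gives (P4).

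\medskip\noindent\emph{Step 3: The moment function.} Let $r(x)=e^{(x-b)/2}\rho(x)$. We have $\hat\rho(s)=(1-e^{sy}\hat k(s))^2\hat\rho_0(s)$. By (P1), $r$ has a non-negative mean under every exponential law on $(a,\infty)$. By (P2) and Lemma~\ref{lem:carleman}, $\hat\rho(s)=O(e^{-c\pi Y-sc_1L})$ for $s\ge c$. Thus, uniformly in $\theta\ge1-\delta$,
\begin{equation}\label{eq:bias}
\int r(x)\,\theta e^{-\theta(x-a)}dx=O\big(\theta\,e^{-b/2}n^{-(1+\delta)/2}\big).
\end{equation}
Let $D\Lambda$ have the gamma distribution with shape $D+1$ and scale $1$, and let $\Lambda=1$ if $D=\infty$. Write $x_\Lambda=a+\Lambda(x-a)$, and define
\[
g(x)=\one\{x>b\}+E\,r(x_\Lambda).
\]
This function vanishes on $(-\infty,a]$. We check the conditions of Lemma~\ref{lem:upper}, using $\sigma\ge e^{-b/2}n^{-1/2}L^{-O(1)}$.

Suppose $X$ has density proportional to $(u-x)_+^{D-1}$ on $(a,\infty)$. Then $X-a$ is a multiple of a Beta$(1,D)$ variable. Its product with an independent $\Lambda$ is exponential, so $E\,r(X_\Lambda)\ge0$. Taking mixtures proves (i) for finite $D$, and for $D=\infty$ it is immediate. By (P3), $\sup|r|=O(Le^{((1-c_1)L-b)/2})=o(n\sigma)$, which gives (iv).

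Let $\mathcal E=\{|\Lambda-1|\le L^{-3/2}\}$. Since $D/L^4\to\infty$, a Chernoff bound shows that $P(\mathcal E^c)$ decays faster than any power of $n$. The contribution of $\mathcal E^c$ to $g$ is therefore negligible in (ii) and (iii).

The measure $\mu$ of $F$ in \eqref{eq:bernstein} is supported in $[1,\infty)$, and $\int\theta\,d\mu=f(a)<\infty$. Given $\Lambda$ on $\mathcal E$, the tail of $X_\Lambda$ is a mixture of exponentials with rates $\theta/\Lambda\ge1-\delta$. So \eqref{eq:bias} gives (ii).

It remains to prove (iii). Up to the negligible term,
\[
E_Fg^2=f(b)\int(w_b+\tilde\rho)^2\,\frac{m(x)}{m(b)}\,dx,\qquad
\tilde\rho(x)=E\big[e^{(x_\Lambda-x)/2}\rho(x_\Lambda);\mathcal E\big].
\]
The function $\tilde\rho$ is supported in $[c_1L/2,L]$. There the weight is bounded and $|x_\Lambda-x|\le L|\Lambda-1|$. By (P4), it suffices to show that $\|\tilde\rho-\rho\|^2=o(1/W)$.

For $\tau<2/\pi$, the function $\rho(b+\cdot)$ converges in $L^2$. The coefficients of the affine map $t\mapsto(b+t)_\Lambda-b$ tend to those of the identity, uniformly on $\mathcal E$. Hence $\|\tilde\rho-\rho\|\to0$.

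For $\tau>2/\pi$, we may replace $\rho$ by $\rho_0$, at an exponentially small cost. The supremum, total variation and $L^2$ norm of $\rho_0$ are all $O(1)$. Therefore, on $\mathcal E$,
\[
\int\big(e^{(x_\Lambda-x)/2}\rho_0(x_\Lambda)-\rho_0(x)\big)^2dx=O(L|\Lambda-1|).
\]
The expectation of the right side is $O(L/\sqrt D)=o(1/L)$, and Jensen's inequality gives the required bound. Lemma~\ref{lem:upper} now completes the proof of Theorem~\ref{thm:gamma}.\qed

\end{document}
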